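# The minimal number of outputs of a two-layered perceptron that sorts vectors or finds spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zwietering, Aarts and Wessels showed that sorting $n$ real numbers requires a three-layered perceptron in its standard formulation, whereas two layers suffice for another formulation with $n^2$ outputs. We ask how far this saving extends. A formulation may be any one-to-one binary encoding of the solutions. The perceptrons use the hard-limiting response function, may have any number of hidden units, and must be correct on all real inputs with a unique optimal solution. We study two problems: VECSORT, where $n$ vectors are matched to $n$ fixed targets at minimal total squared distance, and MST, the minimum spanning tree problem in a fixed graph. For collinear targets, VECSORT is ordinary sorting. For every other set of targets we show that the minimal number of outputs of a two-layered perceptron, over all formulations, is exactly $n!-1$. For MST in a simple 3-connected graph it is exactly the number of spanning trees minus one. This gives a problem with $3t$ inputs that three layers solve with $O(t^3)$ units, while two layers need at least $t^2 3^{t-1}-1$ units in every formulation.

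*Keywords:* multi-layered perceptrons, output encodings, lower bounds, sorting, assignment, spanning trees

## 1 Introduction

The number of layers that a perceptron needs for a problem depends on how the answer is to be presented. Zwietering, Aarts & Wessels [13] established this for sorting with hard-limiting units. Reporting which number takes each position (ABSSORT) requires three layers. Reporting the smallest number and the successor of each number (RELSORT) requires only two, and both networks have $O(n^2)$ units. Their separation between two and three layers can therefore be removed by changing the output. One may hope that a good choice of output saves the third layer for other optimization problems as well.

Much is known about two-layered perceptrons with a prescribed output. Geometric obstructions were found by Gibson & Cowan [6] and by Zwietering, Aarts & Wessels; see [13, Lemma 3]. Gibson [5] characterized the realizable regions in a compact part of the plane when the boundary lines have no multiple intersection points. Brightwell, Kenyon & Paugam-Moisy [1] treated such points and found a further, non-local obstruction. Recognizing realizable regions is intractable in general; see Mayoraz [9]. For three layers there are general constructions; see Lippmann [8], Zwietering, Aarts & Wessels [12] and Khalife, Cheng & Basu [7]. A lower bound for all formulations has to deal with every Boolean function of the solution at once, and we know of no earlier bound of this kind for the problems considered here, beyond the logarithm of the number of solutions.

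In this paper we determine the optimal formulation for two close relatives of sorting. The first, VECSORT, matches $n$ vectors to $n$ distinct fixed targets. It is the extension of ranking to several dimensions that is used in statistics; see Chernozhukov, Galichon, Hallin & Henry [3]. It contains both sorting and the linear assignment problem. The second, MST, has scalar inputs, and its solution depends only on their sorted order.

Our main result holds for VECSORT with non-collinear targets and for MST in simple 3-connected graphs. The only non-constant properties of the optimal solution that a hard-limiting two-layered perceptron can decide exactly are "it equals $\omega$" and "it differs from $\omega$", for one fixed solution $\omega$. Consequently, every solution but one needs an output unit of its own. Thus ordinary sorting is the only case of VECSORT in which a reformulation can improve on complete enumeration. For MST we also obtain an exponential gap in size between two and three layers that no change of formulation removes.

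Section 2 defines the problems and proves the one fact about two-layered perceptrons that we need. Sections 3.1 and 3.2 treat VECSORT and MST, respectively, and Section 3.3 derives the exponential gap. Section 4 discusses the assumptions.

## 2 Preliminaries

An $m$-layered perceptron ($m$-LP) has $m-1$ hidden layers and an output layer. Each unit applies to an affine function of the preceding layer the response function

$$\theta(\lambda)=\begin{cases}1&\text{if }\lambda\ge 0,\\ 0&\text{if }\lambda<0.\end{cases}$$

The layers are finite, and the weights are arbitrary real numbers. An output of a 2-LP thus has the form $\theta(\varphi(x))$, where

$$\varphi(x)=c_0+\sum_i c_i\,\theta(\ell_i(x)) \tag{1}$$

and the $\ell_i$ are affine functions.

A *problem* is given by a finite set $\Omega\subset\mathbb R^N$ of at least two *solutions*. For an input $x\in\mathbb R^N$, let $\mathrm{opt}(x)$ be the set of $\omega\in\Omega$ that maximize $x\cdot\omega$. We assume that every solution is the unique optimum for some input.

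A *formulation with $k$ outputs* is a one-to-one map $c:\Omega\to\{0,1\}^k$. A perceptron *solves* it if its output is $c(\omega)$ whenever $\mathrm{opt}(x)=\{\omega\}$. We require nothing in case of ties, so our lower bounds hold for every tie-breaking rule.

**Problem 1 (VECSORT)** Fix a set $A$ of $n$ distinct *targets* in $\mathbb R^d$.

- Given $x_1,\dots,x_n\in\mathbb R^d$,
- Find a bijection $\pi:\{1,\dots,n\}\to A$ that maximizes $\sum_j x_j\cdot\pi(j)$, or equivalently minimizes $\sum_j\|x_j-\pi(j)\|^2$.

We call $1,\dots,n$ the *labels*, and identify $\pi$ with $(\pi(1),\dots,\pi(n))\in\mathbb R^{dn}$. If $A$ lies on a line, the problem is to sort the projections of the $x_j$ on that line. If $A$ consists of the unit vectors of $\mathbb R^n$, it is the linear assignment problem.

**Problem 2 (MST)** Fix a connected graph $G$ with edge set $E$.

- Given $x\in\mathbb R^E$,
- Find a spanning tree $T\subseteq E$ that minimizes $\sum_{e\in T}x_e$.

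Here we identify a tree with the negative of its incidence vector.

The following upper bounds come from the usual enumeration of solutions; cf. [8, 12].

**Lemma 1** *Every formulation is solved by a 3-LP. Some formulation with $|\Omega|-1$ outputs is solved by a 2-LP.*

**Proof**
The function

$$g_\omega(x)=\theta\Big(\sum_{\omega'\ne\omega}\theta\big(x\cdot(\omega-\omega')\big)-|\Omega|+1\Big)$$

is computed by a 2-LP and indicates whether $\omega$ is optimal. All but one of these functions together determine a unique optimum. Every bit of any formulation is a disjunction of some of them. ∎

A *colouring* $\chi:\Omega\to\{0,1\}$ is *realizable* if some 2-LP with one output returns $\chi(\omega)$ whenever $\mathrm{opt}(x)=\{\omega\}$. It is *trivial* if one of the two colours is used at most once.

**Corollary 1** *If all realizable colourings are trivial, then the minimal number of outputs of a 2-LP, over all formulations, is $|\Omega|-1$.*

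**Proof**
Each output is constant after one suitable solution is removed. With at most $|\Omega|-2$ outputs, at least two solutions remain after all these removals, and they receive the same code. The upper bound is Lemma 1. ∎

For $F\subseteq\Omega$ we write $F[u]$ for the maximizer of $u\cdot\omega$ over $F$, provided that it is unique. The next lemma adapts the obstruction of [6] and [13, Lemma 3] from hyperplanes to subspaces of any dimension. The four-point argument behind it is known in threshold logic as 2-asummability; see Muroga [10].

**Lemma 2** *Let $\chi$ be realizable, and let $F=\mathrm{opt}(p)$ and $F'=\mathrm{opt}(p')$. Suppose that $p\cdot\omega$ is constant on $F'$ and that $p'\cdot\omega$ is constant on $F$. Then there are no vectors $u,u'$ with*

$$\chi(F[u])=\chi(F'[u'])\ne\chi(F[u'])=\chi(F'[u]). \tag{2}$$

**Proof**
Let $\theta(\varphi(x))$ realize $\chi$, with $\varphi$ as in (1). Let $L$ be the linear space of all $x$ for which $x\cdot\omega$ is constant on $F$ and constant on $F'$. It contains $p$ and $p'$, and small changes of these points within $L$ do not change their sets of optima.

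Let $I$ be the set of indices $i$ for which $\ell_i$ vanishes on all of $L$. These $\ell_i$ are linear. After a small change of $p$ and $p'$ within $L$, no other $\ell_i$ vanishes at $p$ or $p'$. For $q\in\{p,p'\}$, $v\in\{u,u'\}$ and small $\varepsilon>0$ we then have

$$\varphi(q+\varepsilon v)=c_0+\sum_{i\notin I}c_i\theta(\ell_i(q))+\sum_{i\in I}c_i\theta(\ell_i(v)).$$

It follows that

$$\varphi(p+\varepsilon u)+\varphi(p'+\varepsilon u')=\varphi(p+\varepsilon u')+\varphi(p'+\varepsilon u). \tag{3}$$

For small $\varepsilon$, these four inputs have the unique optima $F[u]$, $F'[u']$, $F[u']$ and $F'[u]$. If (2) held, one side of (3) would be non-negative and the other negative. ∎

We use realizability only through Lemma 2. Since its conclusion is symmetric in the two colours, we may interchange them whenever this is convenient.

## 3 Main Results

The two lower bounds follow the same plan. We first show that a small change of a solution affects its colour only if it starts or ends at an *exceptional* solution, whose colour differs from that of all its neighbours. We then show that there is at most one exceptional solution.

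### 3.1 No short formulation for VECSORT

Let $A$ be non-collinear and let $\chi$ be realizable. We may assume that $d=2$. Indeed, a generic linear map $P:\mathbb R^d\to\mathbb R^2$ is one-to-one on $A$ and has a non-collinear image $PA$. Substituting $x_j=P^{\mathsf T}z_j$ gives a 2-LP that realizes the same colouring for the targets $PA$.

Two targets are *visible* to each other if the segment between them contains no third target. If $\pi(a)$ and $\pi(b)$ are visible, interchanging the labels $a$ and $b$ is called a *swap*, and its result is denoted by $\pi^{ab}$. The swap is *critical* if it changes the colour. The visible pairs form a connected graph on $A$, so any two solutions are joined by a sequence of swaps.

We begin by showing that a given pair of labels can be critical in only one direction.

**Lemma 3** *If the swap of $a$ and $b$ is critical at both $\pi$ and $\sigma$, and $\chi(\pi)=\chi(\sigma)$, then $\sigma(a)-\sigma(b)$ is a positive multiple of $\pi(a)-\pi(b)$. In particular, all critical swaps of $a$ and $b$ take place along parallel segments.*

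**Proof**
We first construct an input $p$ with $p_a=p_b$ and $\mathrm{opt}(p)=\{\pi,\pi^{ab}\}$. We use the relation between subgradients and optimal matchings; see Rockafellar [11]. Put $s=\pi(a)$, $t=\pi(b)$ and

$$h(z)=(\|z-s\|+\|z-t\|)^2.$$

This function is convex and is minimal on $[s,t]$. Let $p_j$ be a subgradient of $h$ at $\pi(j)$, with $p_a=p_b=0$. Every solution $\rho$ satisfies

$$\sum_j p_j\cdot(\rho(j)-\pi(j))\le\sum_j\big(h(\rho(j))-h(\pi(j))\big)=0.$$

If equality holds, then $h$ is affine on every segment $[\pi(j),\rho(j)]$. For $z,z'$ on such a segment, convexity of $\sqrt h$ gives

$$\frac{h(z)+h(z')}2=h\Big(\frac{z+z'}2\Big)\le\Big(\frac{\sqrt{h(z)}+\sqrt{h(z')}}2\Big)^2,$$

so $h(z)=h(z')$. The level sets of $h$ other than $[s,t]$ are ellipses, which contain no segments. Hence $\rho(j)\neq\pi(j)$ implies $\{\pi(j),\rho(j)\}=\{s,t\}$. Thus $F=\mathrm{opt}(p)=\{\pi,\pi^{ab}\}$.

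In the same way we obtain $p'$ with $p'_a=p'_b$ and $F'=\mathrm{opt}(p')=\{\sigma,\sigma^{ab}\}$. Lemma 2 applies to $p$ and $p'$. If the first assertion fails, there is a vector $y$ with

$$y\cdot(\pi(a)-\pi(b))>0>y\cdot(\sigma(a)-\sigma(b)).$$

Let $u_a=y$, let $u_j=0$ for $j\ne a$, and let $u'=-u$. Then $F[u]=\pi$, $F'[u']=\sigma$, $F[u']=\pi^{ab}$ and $F'[u]=\sigma^{ab}$, which gives (2), a contradiction. The second assertion follows by considering the end of colour 1 of each critical swap. ∎

By a *triangle* we mean a triangle of some triangulation of the convex hull of $A$ that has all targets as vertices. We use the following standard facts; see De Loera, Rambau & Santos [4].

- The sides of triangles are exactly the visible pairs.
- The triangles of one triangulation are connected through common sides.
- Two consecutive targets on the boundary of the hull form a side in every triangulation.

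The last two facts imply that any two triangles are joined by a chain in which consecutive triangles share a side.

The *family* of $\pi$ for a triangle consists of the six solutions obtained by permuting the three labels at its corners. Its nine swaps form the graph $K_{3,3}$. Each pair of labels is swapped once along each side, so by Lemma 3 at most three of these swaps are critical. In $K_{3,3}$, at least four edges leave any set of two, three or four vertices. Therefore at least five members of a family have the same colour. If the sixth has the other colour, we call it *exceptional* for the triangle.

**Lemma 4** *A solution that is exceptional for one triangle is exceptional for all triangles.*

**Proof**
It suffices to consider triangles $t_1t_2t_3$ and $t_1t_2t_4$ with $t_3\ne t_4$. We keep the labels at all other targets fixed, and write a solution as the word of its labels at $t_1,t_2,t_3,t_4$.

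Suppose that $abcd$ has colour 1 and is exceptional for the first triangle but not for the second. Then $bacd$ has colour 0 and must be exceptional for the second. The two exceptional solutions give the four critical swaps in the middle column below. In each row, the right-hand column swaps the same labels along a non-parallel side. By Lemma 3 that swap is not critical, which determines the colours shown in parentheses.

| Labels | Critical swap | Non-critical swap |
|---|---|---|
| $a,c$ | $abcd\,(1)\to cbad\,(0)$ along $t_1t_3$ | $dacb\,(1)\to dcab\,(1)$ along $t_2t_3$ |
| $b,c$ | $abcd\,(1)\to acbd\,(0)$ along $t_2t_3$ | $bdca\,(1)\to cdba\,(1)$ along $t_1t_3$ |
| $b,d$ | $bacd\,(0)\to dacb\,(1)$ along $t_1t_4$ | $cbad\,(0)\to cdab\,(0)$ along $t_2t_4$ |
| $a,d$ | $bacd\,(0)\to bdca\,(1)$ along $t_2t_4$ | $acbd\,(0)\to dcba\,(0)$ along $t_1t_4$ |

The swap of $c$ and $d$ is therefore critical at both $dcab$ and $cdba$. These two solutions have the same colour and place $c,d$ in opposite directions, contrary to Lemma 3. ∎

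By Lemma 4, the majority colour in a family of $\pi$ does not depend on the triangle. Every swap takes place within a family, so the majority colour does not depend on $\pi$ either. We may assume that it is 0. The solutions of colour 1 are then exactly the exceptional ones, and every swap at such a solution is critical.

**Lemma 5** *At most one solution has colour 1.*

**Proof**
Let $\chi(\pi)=\chi(\sigma)=1$. Fix orthogonal unit vectors $v,w$, and consider the lines parallel to $w$. We first show that two labels share such a line in $\pi$ if and only if they do so in $\sigma$.

Put $p_j=(v\cdot\pi(j))v$ and $p'_j=(v\cdot\sigma(j))v$. For the input $p$, maximizing the objective amounts to minimizing

$$\sum_j\big(v\cdot\pi(j)-v\cdot\rho(j)\big)^2.$$

Hence $F=\mathrm{opt}(p)$ consists of the solutions that put every label on the same line as $\pi$ does. The set $F'=\mathrm{opt}(p')$ is related to $\sigma$ in the same way. Both objectives depend only on which line each label is on, so Lemma 2 applies.

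For a linear order $\prec$ of the labels, let $u_j$ be $w$ times the position of $j$ in $\prec$. Then $F[u]$ and $F'[u]$ arrange the labels on each line according to $\prec$. We denote them by $F[\prec]$ and $F'[\prec]$. Lemma 2 says that one of the sets

$$K=\{\prec\ :\chi(F[\prec])=1\},\qquad K'=\{\prec\ :\chi(F'[\prec])=1\}$$

contains the other. By symmetry, let $K\subseteq K'$.

Let $Z\subseteq K$ be the set of orders with $F[\prec]=\pi$. It consists of all interleavings of the sequences that $\pi$ places on the lines. Any two of these are joined, within $Z$, by interchanges of two consecutive labels. Such an interchange either leaves $F'[\prec]$ unchanged or changes it by a swap. The latter is impossible, because both solutions would have colour 1. So $F'[\prec]$ is constant on $Z$.

Two labels on different lines in $\pi$ occur in both relative orders in $Z$. They must therefore lie on different lines in $\sigma$. The number of pairs on a common line is the same for $\pi$ and $\sigma$, so the converse holds as well.

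Since $w$ was arbitrary, $\sigma(a)-\sigma(b)$ is parallel to $\pi(a)-\pi(b)$ for all $a\ne b$. On three labels with non-collinear targets this gives $\sigma(j)=\lambda\pi(j)+z$ for some $\lambda\ne0$ and $z\in\mathbb R^2$. Every other target is non-collinear with two of these three, and is determined by its directions from those two. Hence the equation holds for all $j$.

The map $t\mapsto\lambda t+z$ permutes $A$ and preserves visibility. Lemma 3, applied to any swap at $\pi$, gives $\lambda>0$. The map preserves the diameter and the centroid of $A$, so $\lambda=1$ and $z=0$. Thus $\sigma=\pi$. ∎

Together with Lemma 1 and Corollary 1, this establishes our first theorem.

**Theorem 1** *Let the $n$ distinct targets of VECSORT not all lie on one line. Then every realizable colouring is trivial. The minimal number of outputs, over all formulations, is $n!-1$ for a 2-LP and $\lceil\log_2 n!\rceil$ for a 3-LP.*

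For collinear targets, RELSORT needs only $n^2$ outputs [13], and a list of all pairwise comparisons needs $\frac12n(n-1)$. For $n\ge3$, moving a single target off the line, by any amount, raises the minimum to $n!-1$. Theorem 1 also gives the value $n!-1$ for the linear assignment problem with $n\ge3$.

### 3.2 No short formulation for MST

Let $G$ be a simple 3-connected graph, so that it has at least four vertices, and let $\chi$ be realizable. All trees below are spanning trees.

A pair $ab$ of edges is a *link* of a tree $T$ if $T^{ab}=T\triangle\{a,b\}$ is a tree. The link is *critical* if $\chi(T^{ab})\ne\chi(T)$. The links form a bipartite graph $\Gamma_T$ on $E$, with sides $T$ and $E\setminus T$. We need three facts.

**(F1)** If $ef$ and $ef'$ are distinct links of $T$, then $ff'$ is a link of $T^{ef}$, and it leads to $T^{ef'}$.

**(F2)** For trees $T,U$ and $e\in T\triangle U$, there is an $f\in T\triangle U$ such that $ef$ is a link of both trees. In particular, $T$ can be changed into $U$ by links within $T\triangle U$.

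**(F3)** The graph $\Gamma_T-e$ is connected for every $e$. Consequently $\Gamma_T$ is connected, and every edge of $G$ belongs to at least two links.

Fact (F1) is immediate, and (F2) is the symmetric exchange property; see Brualdi [2]. For (F3), note that $\Gamma_T-e$ is a link graph of $G/e$ or of $G-e$. Both graphs are loopless and 2-connected, so any two of their edges lie on a common cycle. A cycle is a sum modulo 2 of fundamental cycles, each of which lies in one component of the link graph. Its intersection with a component therefore has even degrees, and is either empty or the whole cycle. Hence there is only one component.

We next translate Lemma 2. Partition $E$ into blocks. An order $\alpha$ of the blocks and a choice $\tau$ of orders within the blocks together order $E$. Let $T(\alpha,\tau)$ be the tree that the greedy algorithm selects for this order. Then

$$\chi(T(\alpha,\tau))=\chi(T(\alpha',\tau'))\ne\chi(T(\alpha,\tau'))=\chi(T(\alpha',\tau)) \tag{4}$$

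is impossible. To see this, let $p_e$ be the position in $\alpha$ of the block of $e$, and let $u_e$ be the position of $e$ in its block under $\tau$. Define $p'$ and $u'$ likewise from $\alpha'$ and $\tau'$. All optimal trees for $p$ have the same number of edges in each block, and so do those for $p'$. Lemma 2 therefore applies, and (4) is an instance of (2).

**Lemma 6** *Let $T,U,V$ be trees.*

(i) *If $ab$ is a critical link of both $U$ and $V$, and $a\in U\cap V$, then $\chi(U)=\chi(V)$.*

(ii) *If $ab$ and $cd$ are disjoint critical links of $U$ and $V$, respectively, then $U$ contains exactly one of $c,d$, or $V$ contains exactly one of $a,b$.*

(iii) *Let $ab$ and $ad$ be critical links of $U$ and $V$, respectively, with $b\ne d$, and let $B=\{a,b,d\}$. Then some tree other than $U,U^{ab}$ agrees with $U$ outside $B$, or some tree other than $V,V^{ad}$ agrees with $V$ outside $B$.*

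(iv) *If $ca,ab,bd$ are distinct links of $T$, and $ca$ and $bd$ are critical, then $ab$ is critical.*

**Proof**
Suppose that one of (i)–(iii) fails. Take the block $\{a,b\}$ in case (i), the blocks $\{a,b\}$ and $\{c,d\}$ in case (ii), and the block $B$ in case (iii). All other blocks are single edges.

Every block that does not contain $a$ is contained in $U$ or disjoint from $U$. Let $\alpha$ list first those contained in $U$, then the block of $a$, and then the rest. The tree $T(\alpha,\tau)$ agrees with $U$ outside the block of $a$. It is therefore $U$ or $U^{ab}$, namely the one that contains the earlier of $a$ and $b$. Define $\alpha'$ in the same way from $V$ and its link.

In case (i), the two orders of $\{a,b\}$ give (4). In cases (ii) and (iii), the relative orders within the two links can be prescribed independently. We can thus choose $\tau$ so that $\alpha,\alpha'$ give the colours $1,0$, and $\tau'$ so that they give $0,1$. This is again (4).

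For (iv), we may assume $a,d\in T$, by reversing the path $c,a,b,d$ if necessary. Put $R=T\setminus\{a,d\}$, and let $\{a,c,d\}$ be the only block with more than one edge. Let $\alpha$ begin with the edges of $R$, followed by $b$ and then this block. Let $\alpha'$ begin with the edges of $R$, followed by the block. For $\tau=(d,c,a)$ and $\tau'=(a,d,c)$ we obtain

$$T(\alpha,\tau)=T^{ab},\quad T(\alpha',\tau')=T,\quad T(\alpha,\tau')=T^{bd},\quad T(\alpha',\tau)=T^{ca}.$$

If $ab$ were not critical, this would give (4). ∎

These rules leave few possibilities for the critical links of a tree.

**Lemma 7** *Every tree $T$ is of exactly one of the following types.*

(a) *It has at most one critical link.*

(b) *For some edge $e$, its critical links are exactly the links that contain $e$.*

(c) *All its links are critical.*

**Proof**
The types exclude each other by (F3). Suppose that $T$ has both critical and non-critical links. Let $W$ be the set of edges that belong to a critical link. By Lemma 6(iv), every link within $W$ is critical. Call $b\in W$ *mixed* if it also belongs to a non-critical link. Since $\Gamma_T$ is connected, mixed edges exist.

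First, a mixed edge $b$ has only one critical link. Otherwise, let $be,be'$ be critical and let $ba$ be non-critical. By (F1), $ae'$ is a critical link of $T^{ba}$. The tree $T$ contains both or neither of $a,e'$, and $T^{ba}$ contains both or neither of $b,e$. This contradicts Lemma 6(ii). Thus $b$ is linked to exactly one member of $W$, which we call its *partner*.

Next, two mixed edges $b,d$ that are not linked have the same partner. Suppose that their partners $e,e'$ differ. Then $b,d,e,e'$ are distinct. Take non-critical links $ba$ and $dc$, and note that $a,c\notin W$. By (F1), $ae$ is a critical link of $U=T^{be}$, and $ce'$ is a critical link of $V=T^{de'}$.

- If $a\ne c$, these links are disjoint. The tree $U$ agrees with $T$ on $c,e'$, so it contains both or neither of them. Likewise $V$ contains both or neither of $a,e$. This contradicts Lemma 6(ii).
- If $a=c$, the edges of $B=\{a,e,e'\}$ lie on one side of $\Gamma_T$, and $b,d$ lie on the other. A tree that agrees with $U$ outside $B$ has the form $T^{by}$ with $y\in B$. Since $be'$ is not a link of $T$, the only such trees are $U$ and $U^{ae}$. The same reasoning applies to $V$, which contradicts Lemma 6(iii).

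Now suppose that two mixed edges $b,d$ are linked. Then they are each other's partners. A third mixed edge would not be linked to $b$, so it would have partner $d$, which is impossible. Hence no link leaves $W\setminus\{b,d\}$. By connectedness $W=\{b,d\}$, and $T$ is of type (a).

Otherwise, all mixed edges have the same partner $e$, and $e$ is not mixed. The members of $W\setminus\{e\}$ that are not mixed are linked only to each other and to $e$. Since $\Gamma_T-e$ is connected and contains a mixed edge, there are no such members. Thus $T$ is of type (b). ∎

**Lemma 8** *No tree is of type (b).*

**Proof**
Suppose that $T$ is of type (b) for the edge $e$. We show that the colour of every tree is determined by whether it contains $e$, and that this is impossible.

Let $ef$ be a link of $T$, and let $ef'$ be another one. In $T^{ef}$, the link $ef$ is critical and the link $ff'$ is not. By Lemma 7, every critical link of $T^{ef}$ therefore contains $e$.

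Let $T'=T^{ab}$, where $ab$ is a link of $T$ that does not contain $e$. Then $\chi(T')=\chi(T)$. Let $U$ be obtained from $T'$ by any link that contains $e$. The set $T\triangle U$ contains $e$ and has two or four elements. By (F2), it contains an $f$ such that $ef$ is a link of $T$. Either $U=T^{ef}$, or $U$ is obtained from $T^{ef}$ by a link that does not contain $e$. In both cases

$$\chi(U)=\chi(T^{ef})\ne\chi(T').$$

So all links of $T'$ that contain $e$ are critical, whereas $ab$ is not. By Lemma 7 and (F3), $T'$ is of type (b) for $e$.

Repeating this argument and using (F2), we find that every tree that agrees with $T$ on $e$ has colour $\chi(T)$ and is of type (b) for $e$. Hence, in every tree, every link that contains $e$ is critical.

Since $G$ is simple and 3-connected, the ends of $e$ are joined by internally disjoint paths $P$ and $Q$, each with at least two edges. Choose $f\in P$ and distinct $g,g'\in Q$. Extend the forest

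$$\{e\}\cup(P\setminus\{f\})\cup(Q\setminus\{g'\})$$

to a tree $U$. A tree that agrees with $U$ outside $\{e,f,g\}$ is contained in $U\cup\{f\}$, whose only cycle is $P\cup\{e\}$. It is therefore $U$ or $U^{ef}$. Interchanging the roles of $(P,f)$ and $(Q,g)$ gives a tree $V$ with the corresponding property for the link $eg$. Both links are critical, which contradicts Lemma 6(iii). ∎

Call the trees of type (c) *exceptional*. We claim that a link $ef$ of $T$ is critical if and only if exactly one of $T,T^{ef}$ is exceptional. One direction is immediate. For the other, let $ef$ be critical, and take a second link $ef'$ of $T$. The tree $T^{ef'}$ is a neighbour of both $T$ and $T^{ef}$, and it differs in colour from one of them. That one has two critical links, so it is exceptional by Lemmas 7 and 8. The other has a non-critical link, so it is not exceptional.

Changing the colour of all exceptional trees therefore leaves no critical link, and gives a constant colouring. Thus the exceptional trees have one colour, and all remaining trees have the other.

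Finally, suppose that $T\ne U$ are both exceptional. By (F2), they have a common link $ef$ with $e\in T\setminus U$. Lemma 6(i), applied to $T$ and $U^{ef}$, gives $\chi(T)=\chi(U^{ef})\ne\chi(U)$, a contradiction. So $\chi$ is trivial, and we arrive at the second theorem.

**Theorem 2** *Let $G$ be a simple 3-connected graph with $s$ spanning trees. Then every realizable colouring for MST in $G$ is trivial. The minimal number of outputs, over all formulations, is $s-1$ for a 2-LP and $\lceil\log_2 s\rceil$ for a 3-LP.*

For the complete graph on $n\ge4$ vertices, the minimum for a 2-LP is $n^{n-2}-1$.

### 3.3 A small 3-LP for MST in $K_{3,t}$

The 3-LPs of Lemma 1 may have many hidden units. We now give a case in which the entire 3-LP has polynomial size.

Let $G=K_{3,t}$ with $t\ge3$. This graph is simple and 3-connected, and it has $3t$ edges and $t^2 3^{t-1}$ spanning trees. Its cycles have length 4 or 6, so there are $O(t^3)$ of them.

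As in [13], the first layer compares all pairs of inputs, with ties broken by index. For every cycle $C$ and every $e\in C$, the second layer has a unit that tests whether $e$ is the heaviest edge of $C$. This test is a conjunction of comparisons. An edge belongs to the minimum spanning tree if and only if none of its tests succeeds, which one output unit can check. Combining this construction with Theorem 2 gives the following result.

**Theorem 3** *For $t\ge3$, the incidence vector of the minimum spanning tree of $K_{3,t}$ is computed by a 3-LP with $O(t^3)$ units in total. Every 2-LP that solves any formulation of this problem has at least $t^2 3^{t-1}-1$ output units.*

## 4 Concluding Remarks

We asked whether the layer saved by passing from ABSSORT to RELSORT can be saved at a moderate price for related problems. For VECSORT with non-collinear targets, and for MST in simple 3-connected graphs, it cannot: complete enumeration uses exactly the minimal number of outputs. The lower bounds also hold if the inputs may be connected directly to the output units, since adding a linear term to $\varphi$ preserves (3).

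The classification in Theorem 2 does not extend to all 2-connected graphs. Let $G$ consist of an edge $e$ and two paths $\{a,b\}$ and $\{c,d\}$ between its ends. For distinct weights, $a$ belongs to the minimum spanning tree if and only if

$$3\theta(x_b-x_a)+2\theta(x_e-x_a)+\theta(x_c-x_a)+\theta(x_d-x_a)\ge3.$$

This realizable colouring splits the eight trees into five and three. We do not know the minimal number of outputs for an arbitrary 2-connected graph.

Two features of the model matter. First, a formulation gives each solution a single code, as ABSSORT and RELSORT do. If many codes per solution were allowed, the list of all comparisons would already count as an answer to MST. Second, we require exact answers on real inputs from hard-limiting units. Our proofs make no statement about bounded integer inputs, approximate answers or sigmoidal response functions.
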